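# The Cost of a Concrete Program Counter: Nearly Tight Bounds on Inference Steps in Forward Symbolic Execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic execution calculus of Lindner et al. verifies unstructured code by merging paths and reusing summaries, each of which starts at one concrete label. We determine, up to logarithmic factors, how many inferences it needs in the worst case on programs with direct jumps. We exhibit programs with $m$ instructions and running time $O(m)$ whose termination proofs need $\Omega((m/\log m)^{3/2})$ inferences. This holds for every expression language and solver, even if a rule for loops with one head is added. The exponent is optimal: if expressions may be arbitrarily large, every program with direct jumps, a fixed number of variables and running time at most $T$ has an exact summary derivable in $O(m^{3/2}\log T)$ inferences. These derivations use path conditions that predict future branches. For derivations that discard the conditions of input-dependent branches, the optimum on our programs rises to $\tilde\Theta(m^2)$ at running time $\Theta(m^2)$. Summaries with several entries reduce it to $O(m)$.

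## 1 Introduction

A verifier for machine code cannot choose its control-flow graphs. Generated scanners and hand-written assembly may enter a loop at many places, so there need be no loop head at which to organize a proof.

Lindner et al. [1] handle unstructured code with ten inference rules. Their judgments, called *progress structures*, lead from one symbolic state to a set of symbolic states. The rules can merge paths and instantiate earlier results, and the tool HolBA-SE carries them out as proof steps in HOL4. That work proves soundness and measures several executors. It does not ask how short a derivation the best possible executor could find.

One might hope for a number of inferences nearly linear in the program size, since Floyd's method [2] needs only one verification condition per edge. We show that this is impossible. A symbolic state has a concrete program counter, so every summary has a single entry. On irreducible control flow, this restriction has a polynomial cost.

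Let $m$ be the number of instructions and $T$ the running time, up to a constant factor. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $m$ and $T$. The lower bounds assume that $T$ exceeds a fixed multiple of $\log m$. Our results are as follows.

1. On an explicit family of programs, every termination proof has $\tilde\Omega(m\min(\sqrt T,\sqrt m))$ inferences (Theorem 1). Expressions and side conditions cost nothing, results may be reused freely, and a loop rule is allowed.
2. This bound is attained, up to logarithmic factors, for all programs with direct jumps and a fixed number of variables, provided that expression size is unrestricted (Theorem 3). In particular, the $O(m^2\log T)$ cost of repeatedly squaring all summaries can be beaten. Reducible programs need only $O(m\log T)$ inferences.
3. For *oblivious* derivations, which discard the conditions of input-dependent branches, the optimum on our family is $\tilde\Theta(m\min(\sqrt T,m))$ (Theorems 2 and 4). Branch conditions that are irrelevant to termination can therefore shorten its proof by a factor of $\tilde\Theta(\sqrt m)$.
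4. With several source states per summary, the same family needs only $O(m+\log T)$ inferences (Sec. 6).

## 2 Background

### 2.1 Progress structures and inference rules

We recall the calculus of [1]. A symbolic state $\bar s=(l,\delta,\phi)$ consists of a concrete label, a store mapping variables to expressions over symbols, and a path condition. An interpretation $H$ gives values to symbols; we take it to be total. The state $\bar s$ *matches* a concrete state via $H$ if the labels agree, $H(\delta)$ is the concrete store, and $H(\phi)$ holds.

The lower bounds assume only that the value of an expression depends on its own symbols, and that substitution commutes with evaluation. The one-step semantics $\mathit{symsem}$ must satisfy the simulation property [1, Theorem 1]: if $\bar s$ matches $s$ via $H$, then some member of $\mathit{symsem}(\bar s)$ matches the successor of $s$ via $H$.

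A progress structure $\bar s\leadsto\Pi$ has a *source* $\bar s$ and a set $\Pi$ of *targets*. The symbols of the source are *bound*, and the other symbols of the targets are *free*. The structure asserts that an execution matching the source reaches a state matching a target after at least one step, for suitable values of the free symbols. We omit the label sets that annotate structures in [1]. Our lower bounds ignore them, and our upper bounds can use the set of all non-exit labels throughout.

The rules are the following.

- **SYMBSTEP** derives $\bar s\leadsto\mathit{symsem}(\bar s)$.
- **CASE** splits a target by a condition and its negation.
- **INFEASIBLE** deletes a target whose path condition is unsatisfiable.
- **RENAME** replaces a symbol everywhere by one that does not occur.
- **FREESYMB_RENAME** replaces an unbound symbol $\alpha$ in one target by a symbol $\alpha'$ that occurs in neither that target nor the source.
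- **SUBST** replaces a bound symbol everywhere by an expression containing no free symbol.
- **SIMPLIFY** changes a target $(l,\delta,\phi)$ to $(l,\delta[x\mapsto e'],\phi\wedge\alpha=e'')$. The new condition must imply $\delta(x)=e'$, the symbol $\alpha$ must occur in neither the source nor the old target, and $e''$ may use only symbols of the old target.
- **CONSEQUENCE** strengthens the source condition, without binding a free symbol, and weakens the condition of one target.
- **TRANSFER** adds to one target a consequence of the source condition that uses only the symbols of that condition.
- **SEQUENCE** derives $\bar s_A\leadsto(\Pi_A\setminus\{\bar s_B\})\cup\Pi_B$ from $\bar s_A\leadsto\Pi_A$ and $\bar s_B\leadsto\Pi_B$, provided that no free symbol of the second premise occurs in $\bar s_A$.

The calculus has no induction rule. To show that this is not the obstacle, we allow one in the lower bounds.

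- **LOOP** derives $\bar s\leadsto\Pi$ from $\bar s\leadsto\Pi\cup\{\bar s'\}$, where $\bar s'$ is $\bar s[\beta'/\beta]$ with the additional conjunct $\rho[\beta'/\beta]<\rho$. Here $\beta$ is a tuple of bound symbols absent from $\Pi$, $\beta'$ is a tuple of unbound symbols, and $\rho$ is a natural-valued expression over bound symbols.

A *derivation* is a sequence of structures, each inferred from earlier ones. A structure is counted once, however often it is used.

### 2.2 Running example

Let $n=2^k$, and call the elements of $V=\{0,1\}^k$ *nodes*. For a node $v$ and a bit $b$, let $v\cdot b$ be obtained by deleting the first bit of $v$ and appending $b$. The program $P_k$ has a halt instruction at the label `exit`, and three instructions for each node:

```
a_v:  C := C - 1
b_v:  if C = 0 goto exit else c_v
c_v:  if ld(M, C) = 0 goto a_{v·0} else a_{v·1}
```

Thus $m=3n+1$. The program scans a buffer and records the last $k$ test results in its program counter. Its control flow is the de Bruijn graph.

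The *initial states* have label $a_{0^k}$, counter $\mathtt C=T$ and arbitrary memory. Words are assumed large enough to hold $T$. A run consists of $T$ *rounds*, one per node visit, and reaches `exit` after exactly $3T-1$ steps. Every sequence of $T-1$ memory test results is possible.

**Definition 1.** A *termination proof* for $(P_k,T)$ is a derivation in which every initial state is matched by the source of some structure whose targets are all at `exit`.

The memory tests do not affect termination, so an executor may reasonably forget them. The worked example of [1] likewise drops branch conditions in order to merge paths.

**Definition 2.** A derivation is *oblivious* if, at the labels $c_v$, it uses the following rule **BRANCH** in place of SYMBSTEP:
$$(c_v,\delta,\phi)\leadsto\{(a_{v\cdot0},\delta,\phi),\ (a_{v\cdot1},\delta,\phi)\}.$$

This is a symbolic step that keeps both successors and immediately erases their branch conditions. All other rules remain unrestricted.

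### 2.3 Challenges and approach

A lower bound has to deal with three freedoms of the calculus.

**Arbitrary expressions.** Path conditions may describe the entire future of a run. We remove expressions from the problem by reading a derivation as a stack machine that follows the run (Sec. 3).

**Reuse.** One inference may account for exponentially many steps. However, it always connects the same two labels. With fewer than about $m^{3/2}$ inferences, some run avoids all connections of intermediate length, and then longer summaries cannot be assembled along it (Sec. 4.1).

**Pending compositions.** A composition begun early may continue much later. Against an oblivious derivation, we can inspect the pending compositions and steer the run away from them (Sec. 4.2).

The upper bound shows that the threshold $m^{3/2}$ is real. That many random connections suffice to join any two parts of a run that each visit $\sqrt m$ distinct labels.

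## 3 Replaying Derivations

We first turn the soundness argument for the rules into a recursive procedure.

**Lemma 1.** *Let $\bar s\leadsto\Pi$ occur in a derivation, and let $\bar s$ match a concrete state via $H$. There is a deterministic* replay *that performs at least one step from this state and returns a target and an interpretation $H'$. The target matches the state reached via $H'$, and $H'$ differs from $H$ only on free symbols.*

*For an oblivious derivation, this also holds if the outcomes at the labels $c_v$ are chosen arbitrarily and each is revealed only when its step is performed.*

*Proof.* We recurse on the inference. It is enough to preserve the bound symbols, because symbols outside the structure can be reset afterwards.

For SYMBSTEP, perform one step and use the simulation property. For BRANCH, perform one step and return the corresponding target. That target matches whichever outcome was chosen.

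For CASE, INFEASIBLE, TRANSFER and CONSEQUENCE, replay the premise with $H$ and return the corresponding target with the resulting interpretation. One of the two cases holds, and an infeasible target is never returned. A transferred condition still holds because its symbols are bound. For CONSEQUENCE, $H$ satisfies the weaker source condition of the premise, and the changed symbols are not bound in the conclusion.

For SIMPLIFY and FREESYMB_RENAME, replay the premise. If the affected target is returned, set $H'(\alpha):=H'(e'')$ or $H'(\alpha'):=H'(\alpha)$, respectively. For RENAME, exchange the values of the two symbols before and after replaying the premise.

For SUBST of $e$ for $\alpha$, replay the premise with $H[\alpha\mapsto H(e)]$, and then restore $\alpha$. The changed symbols occur in neither $e$ nor the new source, so the substituted target matches.

For SEQUENCE, replay the first premise. If it returns $\bar s_B$, *resume* by replaying the second premise with the returned interpretation. Otherwise return the result directly. The side condition protects the symbols of $\bar s_A$.

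For LOOP, replay the premise. Whenever it returns $\bar s'$, *resume* by copying the values of $\beta'$ to $\beta$ and replaying it again. This ends because $\rho$ decreases. Finally restore $\beta$, which does not occur in $\Pi$. ∎

Call the SEQUENCE and LOOP inferences *links*, and number them $1,\dots,S$ in derivation order. In a derivation for $P_k$, let $u_g$ be the node containing the source label of link $g$. Let $v_g$ be the node containing the label at which it resumes. For this purpose, assign `exit` to an arbitrary node.

Measure time in program steps. Just before the step at time $t$, let $\Sigma_t$ be the stack of links whose first premise is being replayed. Calls go to earlier inferences, so the numbers on the stack strictly decrease from bottom to top.

Every call performs a step before it returns, and only a resumption can cause a further step. Hence exactly one link resumes between two consecutive steps. Write $f_t$ for the link that resumes at time $t\ge1$, and $p(t)<t$ for the time at which its stack entry was pushed. At time $t$, this entry and all entries above it are popped. Then some links $g\le f_t$ are pushed, with equality only for LOOP.

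Put $f_0=S$. The *chain* of $t$ consists of the times $t,p(t),p(p(t)),\dots,0$.

**Lemma 2.** *Every replay has the following properties.*

1. *For $t\geq 1$, the run is in node $v_{f_t}$ at time $t$ and in node $u_{f_t}$ at time $p(t)$.*
2. *Along a chain, $f_t$ is non-increasing as time increases.*
3. *Each entry $g$ of $\Sigma_t$ was pushed at a time $s$ on the chain of $t$, when the run was in $u_g$. It satisfies $g\le f_s$, and $g>f_{s'}$ for every later time $s'$ on that chain.*

*Proof.* Every rule with a premise keeps the source label of its first premise. So every link pushed at a given time starts at the current node, which gives (1). Property (2) holds because links pushed at time $s$ are at most $f_s$.

For (3), an entry of $\Sigma_t$ that was not pushed at time $t$ lay below $f_t$. It is therefore greater than $f_t$ and already belonged to $\Sigma_{p(t)}$. Now use induction on $t$. ∎

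## 4 Lower Bounds

Divide a run into *blocks* of $k$ rounds, numbered from $0$. Let $x_i\in V$ be the string of memory test results in block $i$. For $x,y\in V$, let $B(x,y)$ be the set of length-$k$ substrings of $xy$ at offsets $0,\dots,k-1$. The nodes visited in block $i\ge1$ form the set
$$B_i=B(x_{i-1},x_i).$$
If $x$ and $y$ are independent and uniform, each of the $k$ substrings is uniform on $V$.

A stack entry is *old* if it was pushed in block $0$, and *new* otherwise. A time $t$ outside block $0$ is a *restart* if it resumes an old entry. It is *local* if $p(t)$ lies in the same block as $t$ or in the preceding block.

### 4.1 Arbitrary derivations

We use the asymmetric Lovász Local Lemma [3] in the following form. Consider finitely many events, each determined by some of a collection of independent variables. Suppose that each event has probability at most $1/8$, and that the events sharing a variable with it have total probability at most $1/4$. Then with positive probability none of the events occurs.

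**Theorem 1.** *For all sufficiently large $k$ and all $T\ge 8k$, every termination proof for $(P_k,T)$, with or without LOOP, has*
$$\Omega\!\left(n\sqrt{\min(T,n)}\,/\,k^{3/2}\right)$$
*links.*

*Proof.* Put
$$E=\left\lfloor\sqrt{\min(T,n)/(8k)}\right\rfloor,\qquad N=\lfloor n/(80k)\rfloor,\qquad I=2E^2.$$
Suppose that a termination proof has at most $S=EN$ links. Add unused links until it has exactly $S$. For $0\le e<E$, let *epoch* $e$ consist of the links $eN+1,\dots,(e+1)N$. Since $k(I+1)<T$, the blocks $0,\dots,I$ are completed before the exit.

**Choosing the input.** In block $i$, *ban* the two epochs
$$(-i)\bmod E\qquad\text{and}\qquad\lfloor(i-1)/(2E)\rfloor.$$
We claim that $x_0,\dots,x_I$ can be chosen so that, for all $1\le i,j\le I$:

- **(a)** $v_g\notin B_i$ for every link $g$ in an epoch banned in block $i$;
- **(b)** if $2\le j-i\le2E$, no link $g$ has both $u_g\in B_i$ and $v_g\in B_j$.

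Choose the $x_i$ independently and uniformly. An instance of (a) fails with probability at most $2Nk/n\le1/40$. In (b), the sets $B_i$ and $B_j$ are independent, so an instance fails with probability at most $k^2S/n^2$.

Each variable affects at most two blocks. It therefore affects at most two instances of (a) and $8E$ instances of (b). Their failure probabilities sum to at most
$$\frac1{20}+\frac{8E^2Nk^2}{n^2}\le\frac1{20}+\frac1{80}=\frac1{16}.$$
Each instance involves at most four variables, so the Local Lemma proves the claim. Fix a memory that produces these strings, and replay a terminating structure that matches this initial state.

**Local chains are short.** Consider consecutive times $s_0<\dots<s_q$ of a chain, all within blocks $1,\dots,I$, and suppose that $s_1,\dots,s_q$ are local. These times meet an interval of blocks. We claim that this interval has fewer than $2E$ blocks.

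Otherwise it contains $E$ consecutive blocks that ban the epochs $E-1,E-2,\dots,0$, in this order. Pick one of the times in each of these blocks. By Lemma 2, the epochs of the resumed links are non-increasing. By (a), each differs from the banned epoch. So the first is at most $E-2$, the second is at most $E-3$, and the last is negative, which is impossible.

**Every time in blocks $1,\dots,I$ is local or a restart.** Let $t$ be the first exception. Then $p(t)$ lies in a block $i\ge1$, and $t$ lies in a block $j\ge i+2$.

The entry resumed at time $t$ belongs to $\Sigma_{t-1}$, so $p(t)$ is on the chain of $t-1$. The times after $p(t)$ on this chain are not restarts, and hence they are local by the choice of $t$. The preceding claim gives $j-i\le2E$. But $u_{f_t}\in B_i$ and $v_{f_t}\in B_j$, contrary to (b).

**The restarts run out.** Divide blocks $1,\dots,I$ into $E$ groups of $2E$ blocks, numbered $0,\dots,E-1$. Every group contains a restart. Otherwise the chain of its last time would pass through all its blocks by local steps.

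Choose one restart in each group. The entries they resume were all on the stack at the end of block $0$. They are removed from top to bottom, so their epochs are non-decreasing. Group $e$ bans epoch $e$. Hence the first of these epochs is at least $1$, the second is at least $2$, and the last is at least $E$. This contradiction shows that there are more than $EN$ links. ∎

Taking $T=n$ gives programs with running time $O(m)$ that require $\Omega((m/\log m)^{3/2})$ inferences.

### 4.2 Oblivious derivations

For an oblivious derivation, Lemma 1 lets us choose the branch outcomes while watching the replay. We will avoid the nodes at which new stack entries could resume. To keep these entries few, we also avoid nodes at which many links could be pushed.

**Theorem 2.** *For all sufficiently large $k$ and all $T\ge48k$, every oblivious termination proof for $(P_k,T)$, with or without LOOP, has*
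$$\Omega\!\left(n\min(\sqrt T,n)\,/\,k^5\right)$$
*links.*

*Proof.* Let $S$ be the number of links, and put
$$N=\lfloor n/(16k)\rfloor,\qquad D=n/(96k^3),\qquad I=\lceil T/k\rceil-2.$$
For large $k$ we have $4\le D\le N$. If $S>ND/(6k)$, the theorem holds. So assume that
$$6kS/D\le N. \tag{1}$$
In particular, $S\le n^2$. Fix a terminating structure and an interpretation under which its source matches an initial state. Whatever outcomes we choose, the replay completes blocks $0,\dots,I$ before the exit. Let $\theta_i$ be the last time in block $i$.

**Crowded nodes.** For $0\le\lambda\le S$, let $K(\lambda)$ be the set of nodes $u$ such that, for some $0\le j\le2k$, more than $2^j/D$ links $g\in(\lambda-2^j,\lambda]$ have $u_g=u$. Each $j$ contributes at most $D$ nodes, so $|K(\lambda)|\le(2k+1)D$. Rounding $\lambda-\mu$ up to a power of two gives
$$\bigl|\{g\in(\mu,\lambda]:u_g=u\}\bigr|\le 2(\lambda-\mu)/D \tag{2}$$
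for all $u\notin K(\lambda)$ and all integers $0\le\mu\le\lambda$.

**Choosing the outcomes.** Let $F_1=K(S)$. For $i\ge2$, let $F_i$ be the union of

- $K(S)$,
- the sets $K(f_t)$ for the $3k$ times $t$ in block $i-2$, and
- the nodes $v_g$ for the top $2N$ entries $g$ of $\Sigma_{\theta_{i-2}}$, or for all entries if there are fewer.

The set $F_i$ depends only on $x_0,\dots,x_{i-2}$, and
$$|F_i|\le(3k+1)(2k+1)D+2N\le n/(4k).$$

Call $x$ *safe* for $F_i$ if $B(x,y)$ avoids $F_i$ for more than half of all $y$. For uniform $x$ and $y$, the set $B(x,y)$ meets $F_i$ with probability at most $1/4$. Hence at least half of all $x$ are safe.

Choose $x_0$ safe for $F_1$. Suppose that $x_0,\dots,x_{i-1}$ have been chosen, with $x_{i-1}$ safe for $F_i$. Then $F_{i+1}$ is determined. More than half of the choices for $x_i$ make $B_i$ avoid $F_i$, and at least half are safe for $F_{i+1}$. Choose one with both properties. In this way,
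$$B_i\cap F_i=\emptyset\qquad(1\le i\le I). \tag{3}$$

**Few new entries survive.** We prove by induction on $i\le I$ that every time in blocks $1,\dots,i$ is local or a restart, and that $\Sigma_{\theta_i}$ has at most $N$ new entries. The case $i=0$ is trivial.

A time in block $i$ that is neither local nor a restart would resume a new entry of $\Sigma_{\theta_{i-2}}$. New entries lie above old ones, so by induction this entry is among the top $N$. This contradicts (3).

It follows that, outside block $0$, the chain of $\theta_i$ meets an interval of blocks $i_0,\dots,i$. Its first time outside block $0$ is a restart. For $i_0\le j\le i$, let $\mu_j$ be the link resumed at its first time in block $j$. Put $\mu_j=S$ for $j<i_0$, and $\mu_{i+1}=0$. This sequence is non-increasing, so
$$\sum_{j=i_0}^{i}(\mu_{j-2}-\mu_{j+1})\le3S. \tag{4}$$

For $i_0\le j\le i$, the set $B_j$ avoids $K(\mu_{j-2})$ by (3). By Lemma 2, an entry of $\Sigma_{\theta_i}$ pushed in block $j$ starts in $B_j$ and lies in $(\mu_{j+1},\mu_{j-2}]$. By (2), there are at most $2k(\mu_{j-2}-\mu_{j+1})/D$ such entries. Summing and using (4) and (1), we find at most $N$ new entries. This completes the induction.

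**Restarts are frequent.** Keep the same notation, and let $i_0\le j<i$. The link $\mu_{j+1}$ was pushed in block $j$, so it starts in $B_j$. Applying (2) to the interval $(\mu_{j+1}-1,\mu_{j-2}]$ gives
$$\mu_{j-2}-\mu_{j+1}\ge D/2-1\ge D/4.$$
By (4), it follows that $i-i_0\le12S/D$.

**Restarts are expensive.** Put $h=\lfloor12S/D\rfloor+2$, and let $h\le i\le I$. We have just shown that a restart occurs in some block $i_0$ with $i-h+2\le i_0\le i$.

By (3), the entry it resumes lay below the top $2N$ entries of $\Sigma_{\theta_{i_0-2}}$. At least $N$ of those entries were old, and all of them are gone after the restart. Thus the number of old entries falls by at least $N$ between $\theta_{i-h}$ and $\theta_i$.

There are at most $S$ old entries, so $\lfloor I/h\rfloor\le S/N$. Since $D\le N$,
$$T/k\le I+2\le(12S/D+2)(S/N+1)+2\le12(S/D+1)^2.$$
For $T\ge48k$, this yields $S\ge D\sqrt{T/(48k)}=\Omega(n\sqrt T/k^{7/2})$. ∎

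## 5 Upper Bounds

The constructions in this section do not use LOOP.

In Sec. 5.1 and 5.2, we consider a program with $m$ labels and $r\ge1$ variables. It has an entry label and a different exit label. Every instruction other than the exit is an assignment or a possibly conditional jump to constant labels, with the usual exact symbolic semantics. A satisfiable precondition $\phi$ constrains the initial values $\vec\alpha$ of the variables. Every run satisfying it first reaches the exit at a time $t^*(\vec\alpha)\le T$, where $T\ge2$.

We call the expression language *unrestricted* if symbols can hold the integers $0,\dots,T$ and every function of finitely many symbols is denoted by an expression. For the language BIR of [1], with a sufficiently large fixed word length, this holds because all types are finite and functions can be written as case tables. We count inferences and place no bound on expression size.

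### 5.1 From sets of walks to derivations

A *walk* is a sequence $w_0\dots w_\ell$ of labels along control-flow edges, with $\ell\ge1$. For sets $X$ and $Y$ of walks, $XY$ is the set of concatenations whose endpoints match. Define
$$X\triangleright Y=X\cup XY.$$

**Definition 3.** A *scheme* is a sequence of sets of walks. Each set is either the set $\mathrm{out}(u)$ of edges leaving a non-exit label $u$, or $X\triangleright Y$ for two earlier sets. The scheme is *covering* if one of its sets contains every walk of length at most $T$ from the entry.

All walks in one set of a scheme have the same first label. The next lemma realizes each operation at a cost independent of the number of targets. It does so by giving each label its own symbol for a stopping time.

**Lemma 3.** *Over an unrestricted expression language, a covering scheme of length $S$ yields a derivation with $O(rS+m)$ inferences of an* exact summary*. This is a structure with source condition $\phi$ and one target at the exit, whose two stores denote the initial and final stores as functions of $\vec\alpha$.*

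*Proof.* Introduce a symbol $\sigma$ and one symbol $\tau_v$ for every label $v$. Let $\Delta$ be a symbolic store, over the symbols $\vec\alpha$ and $\sigma$, that denotes the store at time $\sigma$ of the run from $\vec\alpha$. Put
$$\bar t_v=(v,\ \Delta[\tau_v/\sigma],\ \tau_v\ne0).$$

For a set $X$ of walks starting at $u$, choose a condition $\Phi_X$ that mentions all these symbols and has the following meaning:

> $\phi$ holds, and for some label $v$ we have $\sigma<\tau_v\le t^*$, and the run between times $\sigma$ and $\tau_v$ is a walk in $X$ ending at $v$.

A *realization* of $X$ is a structure with source $(u,\Delta,\Phi_X)$ whose targets are among the $\bar t_v$. It has no free symbols.

We realize the sets of the scheme in order. Sets that start at a label visited by no run can be skipped, since composing with them does not change the meaning of $\Phi_X$. Every remaining source condition is satisfiable, so every realization has a target.

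**Single edges.** For $X=\mathrm{out}(u)$, apply SYMBSTEP. It gives at most two targets. The condition of a target at $v$ implies that $\tau_v=\sigma+1\le t^*$, and hence that its store equals $\Delta[\tau_v/\sigma]$. Use SIMPLIFY $r$ times to put the store in this form. Then CONSEQUENCE gives $\bar t_v$, and also erases the dummy symbols introduced by SIMPLIFY.

**Composition.** Let $Z=X\triangleright Y$, where the walks of $Y$ start at $v$. Let $\eta$ be an expression for the least $t$ satisfying
$$\Phi_X[t/\tau_v]\wedge\Phi_Y[t/\sigma].$$
If there is no such $t$, let its value be $\tau_v$.

Then $\Phi_Z$ implies $\Phi_X[\eta/\tau_v]$. This is immediate if such a $t$ exists. Otherwise, the walk witnessing $\Phi_Z$ cannot be in $XY$, because its splitting time would be such a $t$. So the walk is in $X$, and $\eta=\tau_v$.

In the realization of $X$, substitute $\eta$ for $\tau_v$ and strengthen the source condition to $\Phi_Z$. Among the targets, only $\bar t_v$ is affected. If it is absent, we are done. Otherwise it becomes $(v,\Delta[\eta/\sigma],\eta\ne0)$, and we split it by CASE on $\psi=\Phi_Y[\eta/\sigma]$.

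- In the positive case, weaken the condition to $\psi$. The resulting state is the source obtained by substituting $\eta$ for $\sigma$ in the realization of $Y$. This substitution changes none of the targets of that realization. Apply SEQUENCE.
- In the negative case, the condition implies $\eta=\tau_v$. So $r$ uses of SIMPLIFY and one of CONSEQUENCE restore $\bar t_v$.

This realizes $Z$ with $O(r)$ further inferences.

**The final summary.** In the realization of the covering set, substitute $t^*$ for $\tau_{\mathrm{exit}}$, and substitute $0$ for $\sigma$ and for every other $\tau_v$. The source condition now follows from $\phi$, so strengthen it to $\phi$. Every target outside the exit has the condition $0\ne0$ and can be deleted. These steps take $O(m)$ inferences. ∎

### 5.2 Short covering schemes

The *support* of a walk $w_0\dots w_\ell$ is the set $\{w_0,\dots,w_{\ell-1}\}$. Put $L=\lceil\sqrt m\rceil$.

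**Lemma 4.** *There is a set $R$ of $O(m^{3/2})$ pairs of labels that meets $U\times U'$ whenever $U$ and $U'$ are supports of size $L$.*

*Proof.* The edges by which a walk first enters its labels form a rooted tree spanning its support. Each label has at most two outgoing edges. A tree on $L$ labels is therefore determined by its root and two bits per label in breadth-first order. So there are at most $m4^L$ supports of size $L$.

Sample $\lceil m^2(3L+2\ln m)/L^2\rceil$ pairs independently and uniformly. A fixed product $U\times U'$ is missed with probability at most $e^{-3L}m^{-2}$. The probability that some product is missed is at most $16^Le^{-3L}<1$. ∎

**Theorem 3.** *Under the assumptions at the start of this section, and over an unrestricted expression language, an exact summary is derivable with*
$$O\!\left(rm\min(\sqrt T,\ \sqrt m\log T)\right)$$
*inferences. If the control-flow graph is reducible, $O(rm\log T)$ inferences suffice.*

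*Proof.* By Lemma 3, it suffices to construct covering schemes. We consider only walks of length at most $T$.

We use two abbreviations. For a family $(Y_v)$ and a set $U$ of labels, $X\triangleright Y_U$ is obtained by composing $X$ successively with $Y_v$ for each non-exit $v\in U$. It costs at most $|U|$ operations, and it contains $X$ and all these sets $XY_v$. The set $X^+$ is obtained by $\lceil\log_2T\rceil$ repetitions of $X\gets X\triangleright X$. It contains all concatenations of between $1$ and $T$ walks of $X$. We write $\mathrm{succ}(u)$ for the successors of $u$.

**Short runs.** Put $Y^1_u=\mathrm{out}(u)$ and $Y^{j+1}_u=\mathrm{out}(u)\triangleright Y^j_{\mathrm{succ}(u)}$. Then $Y^j_u$ contains all walks of length at most $j$ from $u$. Construct these sets up to $j=\lceil\sqrt T\rceil$.

Start from the set $Y^j$ of the entry, and make $j$ sweeps, each of which composes with $Y^j_v$ for every $v$. Each sweep increases the covered length by at least $j$. The total cost is $O(m\sqrt T)$.

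**Walks with small support.** For the second bound, first define
$$A^1_u=\mathrm{out}(u)^+,\qquad A^{j+1}_u=\bigl(\mathrm{out}(u)\triangleright A^j_{\mathrm{succ}(u)}\bigr)^+.$$
The set $A^j_u$ contains every walk from $u$ with support of size at most $j$. To see this, cut the walk at its returns to $u$. Each piece is an edge, possibly followed by a walk whose support omits $u$, so induction applies. Constructing these sets up to $j=3L$ costs $O(mL\log T)$.

**Doubling the reach.** Cut each walk $w=w_0\dots w_\ell$ from the entry greedily at times $0=z_0<z_1<\dots<z_q=\ell$. Every segment but the last has support of size exactly $L$, and the last has support of size at most $L$. Put $z_i=\ell$ for $i>q$, and write $w[s,t]$ for $w_s\dots w_t$.

A family $(Z_u)$ has *reach* $d$ if $w[s,t]\in Z_{w_s}$ for all such walks $w$ and all $z_i\le s<t\le z_{i+d}$. The family $(A^{3L}_u)$ has reach $3$.

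Given a family of reach $d\ge3$, let $R(u)=\{v:(u,v)\in R\}$ and define
$$J_u=Z_u\triangleright Z_{R(u)},\qquad Q^1_u=Z_u\triangleright J_{\mathrm{succ}(u)},\qquad Q^{j+1}_u=Q^1_u\triangleright Q^j_{\mathrm{succ}(u)}.$$
Constructing these sets up to $j=2L$ costs $O(|R|+mL)=O(m^{3/2})$. We show that $(Q^{2L}_u)$ has reach $2d-1$.

First, suppose that $z_i\le s<y<z_{i+2}$ and that $w[s,y]$ has support of size at most $j$. We claim that
$$\{w[s,y]\}\,J_{w_y}\subseteq Q^j_{w_s}. \tag{5}$$
Let $s'-1$ be the last time in $[s,y)$ with label $w_s$. Then $w[s,s']\in Z_{w_s}$ and $w_{s'}\in\mathrm{succ}(w_s)$. If $s'=y$, the left side of (5) is contained in $Q^1_{w_s}\subseteq Q^j_{w_s}$. Otherwise, the support of $w[s',y]$ omits $w_s$ and so has size at most $j-1$. Then (5) follows by induction on $j$.

Now let $z_i\le s<t\le z_{i+2d-1}$. By increasing $i$, we may assume that $s<z_{i+1}$. If $t\le z_{i+d}$, then $w[s,t]\in Z_{w_s}\subseteq Q^{2L}_{w_s}$.

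Otherwise, the segments beginning at $z_{i+1}$ and $z_{i+d-1}$ both have support of size $L$. Lemma 4 gives times
$$y\in[z_{i+1},z_{i+2}),\qquad y'\in[z_{i+d-1},z_{i+d}),\qquad\text{with }(w_y,w_{y'})\in R.$$
Since $d\ge3$, we have $s<y<y'<t$. Reach $d$ gives $w[y,y']\in Z_{w_y}$ and $w[y',t]\in Z_{w_{y'}}$. Hence $w[y,t]\in J_{w_y}$. The support of $w[s,y]$ has size at most $2L$, so (5) gives $w[s,t]\in Q^{2L}_{w_s}$.

After $O(\log T)$ repetitions, the reach is at least $T$ and the scheme is covering. Its length is $O(m^{3/2}\log T)$.

**Reducible graphs.** A flow graph is reducible when it can be collapsed to one vertex by deleting self-loops and by merging a non-entry vertex into its only predecessor [4]. During this process, each vertex represents a region that is entered only at its header. Merging the exit label requires no operation.

For each other header $u$, maintain a set $X_u$ containing all walks from $u$ whose support lies in its region. Initially $X_u=\mathrm{out}(u)^+$. When the region of $v$ is merged into that of $u$, replace $X_u$ by $(X_u\triangleright X_v)^+$. This suffices because a walk changes between the two regions only by arriving at a header. There are fewer than $m$ merges, each of cost $O(\log T)$. ∎

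### 5.3 Oblivious derivations for the running example

The expressions $\eta$ in Lemma 3 inspect the future of the run to decide where a summary should stop. Theorem 2 shows that oblivious derivations cannot obtain the same saving. Its bound is matched by derivations that only track the counter.

**Theorem 4.** *For $T\ge2$, the pair $(P_k,T)$ has an oblivious termination proof with $O(n\min(\sqrt T,\ n\log T))$ inferences.*

*Proof.* Write $\langle l,e\rangle$ for the state at $l$ with counter $e$, a fixed memory symbol, and path condition *true*. For a symbol $\gamma$, let $\gamma^{+j}$ be the expression that adds $1$ to $\gamma$ successively $j$ times. Let $X^j_v$ denote a structure of the form
$$\langle a_v,\gamma^{+j}\rangle\leadsto\Pi,\qquad \Pi\subseteq\{\langle a_w,\gamma\rangle:w\in V\}\cup\{\langle\mathtt{exit},0\rangle\}.$$

We obtain $X^1_v$ with $O(1)$ inferences by executing one round, simplifying the counter and erasing the path conditions. It has two targets outside the exit.

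To obtain $X^{i+j}_v$, substitute $\gamma^{+j}$ for $\gamma$ in $X^i_v$. Then compose with $X^j_w$ at each target $a_w$. This costs $O(n)$ inferences in general, and $O(1)$ when $i=1$.

Doubling and incrementing the whole family gives $X^{T-1}_{0^k}$ in $O(n^2\log T)$ inferences. Alternatively, construct all $X^j_v$ with $j\le\lceil\sqrt T\rceil$, and then extend only the structure for $0^k$, at most $\lceil\sqrt T\rceil$ times. This takes $O(n\sqrt T)$ inferences.

Finally, substitute $1$ for $\gamma$ and execute the last round from each remaining target, at cost $O(n)$. ∎

## 6 Application: Execution Time Bounds and Multiple Entries

**Execution time bounds.** In [1], timing bounds are read from a progress structure that ends at the exit and constrains a cycle counter. Its derivation is, in particular, a termination proof.

Adding a cycle counter to $P_k$ adds a variable and a bounded number of statements to each node. The proof of Theorem 1 is unaffected. In Theorem 2, only the number of times per block and the constant in $D$ change. Both lower bounds therefore apply to certifying any finite execution time bound in this way. Accepting a looser interval does not avoid them.

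**Multiple entries.** Suppose that a judgment may have a set of sources, meaning that the progress structure from each of them is sound. Allow the union of two judgments and the selection of one source. Let SUBST act on all sources at once, and let SEQUENCE replace a set of targets at once.

The union of the structures $X^1_v$ from Theorem 4 is
$$\{\langle a_v,\gamma^{+1}\rangle:v\in V\}\ \leadsto\ \{\langle a_v,\gamma\rangle:v\in V\}\cup\{\langle\mathtt{exit},0\rangle\}.$$
It takes $O(n)$ inferences to derive. Each doubling or increment now takes one substitution and one composition. This gives an oblivious termination proof with $O(m+\log T)$ inferences.

For $T=n^2$, the results for $P_k$ are as follows.

| Kind of derivation | Inferences |
|---|---|
| One entry, oblivious, with or without LOOP | $\tilde\Theta(m^2)$ |
| One entry, unrestricted expressions, with or without LOOP | $\tilde\Theta(m^{3/2})$ |
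| Several entries, oblivious | $O(m)$ |

## 7 Related Work

The calculus and its soundness are due to Lindner et al. [1], and Lemma 1 is an operational form of that soundness result. Lundberg et al. [5] give a Hoare-style logic for unstructured programs. Judgments with several entries appear in the logic of Tan and Appel [6]; Sec. 6 quantifies the benefit of that design. Weiser et al. [7] study symbolic execution as constrained resolution and prove refutational completeness. Feldman et al. [8] prove lower bounds on finding invariants, whereas our bounds concern the shortest proof, however it is found. We know of no earlier bounds of the present kind for single-entry summaries with unrestricted reuse.

Irreducible control flow is known to be expensive to express in structured form. Node splitting can enlarge a flow graph exponentially [9], and regular expressions for the walks of a graph can be exponentially large [10, 11]. These bounds charge for every copy of a subgraph or subexpression, so they do not apply to derivations that share results. Our construction for reducible graphs follows classical elimination [4, 12].

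The epoch argument in Theorem 1 is closest to Eppstein's lower bounds for non-adaptive shortest-path relaxation [13], which choose a path that defeats a fixed schedule of edges. Here the schedule may also compose long summaries, which is why condition (b) is needed. That condition resembles the problem of finding a path in one graph that is induced in a supergraph, studied by Draganić and Keevash [14].

Repeated doubling goes back at least to Savitch [15] and underlies transition power abstraction [16]. Random shortcuts were used by Ullman and Yannakakis [17]. Counting connected sets to analyze added random edges, as in Lemma 4, appears in the work of Krivelevich et al. [18]. The stopping times of Lemma 3 act as prophecy variables in the sense of Abadi and Lamport [19]. Frenkel et al. [20] use prophecy to simplify the formulas in safety proofs, while here it reduces the number of inferences.

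## 8 Conclusion

For programs with direct jumps, a fixed number of variables and polynomial running time, the worst-case number of inferences in the calculus of [1] has exponent $3/2$ when expression size is unrestricted. On our examples, discarding branch conditions raises the exponent to $2$. A loop rule with one head changes neither exponent, while several entries make these examples linear.

The bounds leave polylogarithmic gaps, and their constants are too weak to predict the cost of small case studies. Theorem 3 shows that the lower bound is nearly optimal for counting inferences, but it does not provide an efficient executor. It remains open which trade-offs are possible when expression size and solver time are also charged.
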